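# A PROJECTION ALGORITHM WITH THE OPTIMAL POWER RATE ON EVERY CONVEX SET THAT ADMITS A FASTER THAN CUBIC RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function with Lipschitz gradient on a compact convex set $\Omega\subset\mathbb R^n$ given by a projection oracle. A Lipschitz constant and a bound on the diameter are known. The error $O(1/k^2)$ after $k$ gradient evaluations is optimal for the worst set, but not for each set. We describe one randomized algorithm, using polynomially many projections, that adapts to the set. Suppose that some method has error $O(1/k^p)$ on $\Omega$, with $p>3$; it may be randomized, designed for $\Omega$, and valid only for quadratics. Then our algorithm attains this rate on all smooth convex functions, within a factor that depends only on $p$. Such a rate is possible exactly when the metric entropy of $\Omega$ at radius $r$ is $O(r^{-2/(p-2)})$. For $p=3$ the algorithm loses at most a factor polylogarithmic in $n$. The threshold 3 is sharp: for $2<p<3$ and any method with polynomially many projections, there are sets of high dimension that admit the rate $1/k^p$, but on which the method does no better than $1/k^2$.

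## 1. Introduction.

We consider the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in\Omega,$$

where $\Omega\subset\mathbb R^n$ is compact and convex, and $f:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient. Norms are Euclidean. We are given $L$, a point $x_0\in\Omega$ and a bound $D>0$ on the diameter of $\Omega$. We write $x^*$ for a solution and $f^*=f(x^*)$. An *oracle call* returns $f(y)$ and $\nabla f(y)$ at a chosen point $y$.

**Simple sets:** as in Gonzaga, Karas and Rossetto [8], the algorithm reaches $\Omega$ only through the orthogonal projection $P_\Omega$. Projections and oracle calls are counted separately.

**Optimal methods:** the method of [8], which extends Nesterov's [18], reaches precision $\varepsilon$ with $O(\sqrt{LD^2/\varepsilon})$ calls. This cannot be improved on a ball of high dimension [17], but other sets may be easier.

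Guzmán [9] asked whether the $\ell_1$ ball admits the rate $1/k^3$ suggested by the lower bound in [10]. Up to logarithms, this was proved by Martínez-Rubio, Bullins, Guzmán and Molina [13], who treat the $\ell_p/\ell_q$ family, and by Loginov et al. [11]. Ouyang [19] treats quadratics, and the nonsmooth case is studied in [3, 14]. The methods in [11, 13] replace Nesterov's auxiliary sequence by slowly moving centers of nested convex sets, an idea that we also use.

We ask whether a single method based on projections can be optimal for each set that it is given. The benchmark is the following.

*Let $N^*(\varepsilon)$ be the least integer $N\ge1$ for which some randomized method with $N$ oracle calls finds, with probability at least $1/2$, a point $x\in\Omega$ with $f(x)-f^*\le\varepsilon$, for every convex quadratic $f$ with $\|\nabla^2f\|\le L$. This method knows $\Omega$, may query anywhere in $\mathbb R^n$, and has unlimited computing power.*

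Suppose that $N^*(\varepsilon)\le (LA^2/\varepsilon)^{1/p}$ for all $\varepsilon\le LD^2$. The answer depends on $p$.

- If $p>3$, our algorithm needs at most $C_p(LA^2/\varepsilon)^{1/p}$ calls for every smooth convex $f$, with high probability. The constant $C_p$ is independent of $n$ and $\Omega$. The sets with this property are characterized by their metric entropy (Theorem 4.3).
- If $p=3$, the same bound holds with $C_p=O((2+\log n)^8)$ (Theorem 4.2).
- If $2<p<3$, then in high dimension no method with polynomially many projections improves on the order $1/k^2$ for all such sets (Theorem 5.1).

For example, on $\{0\le x_1\le\dots\le x_n\le1\}$ the error is $O(LD^2/k^4)$ in every dimension. The results concern the number of oracle calls. The number of projections is a polynomial of high degree in $n$ and $LD^2/\varepsilon$, and we make no claim about practical speed.

The main step is geometric. The classical hard quadratics can be used on $\Omega$ whenever a linear image of $\Omega$ contains a large ball, and we show that for $p>3$ this is the only obstruction. The closest result known to us is due to Milman and Pisier [15]. Answering a question of Dudley [7], they bound Gaussian widths by volumes of projections, with logarithmic losses. Our argument is different and has no such loss for $p>3$.

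Section 2 presents the algorithm, Section 3 the geometric theorem, Section 4 the optimality results and Section 5 the lower bound for $p<3$. We first collect some tools.

**Sizes of a convex set**

Below, $C$ is an absolute constant and $C_p$ depends only on $p$; both may change from line to line. $G$ is a standard Gaussian vector, $B(x,r)$ is a closed ball, and $w(K)=\mathbb E\max_{u\in K}G^Tu$ is the Gaussian width of $K$. For $r>0$ we use three quantities.

- The *entropy* $H(r)$ is the logarithm of the least number of balls of radius $r$, centered in $\Omega$, that cover $\Omega$.
- The *local dimension* is $d(r)=\omega(r)^2/r^2$, where $\omega(r)=\sup_{x\in\Omega}w(\Omega\cap B(x,r))$. Note that $d(r)\le n$.
- The *shadow dimension* $\nu(r)$ is the largest $k$ such that $\Gamma\Omega$ contains a ball of radius $r$ in $\mathbb R^k$, for some linear $\Gamma:\mathbb R^n\to\mathbb R^k$ with $\|\Gamma\|\le1$. It is $0$ if there is no such $k$.

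The following facts are standard.

**(F1)** For a Lipschitz map $F:\mathbb R^n\to\mathbb R^m$ with Jacobian $F'$,
$$\mathbb E[F(G)G^T]=\mathbb EF'(G),\qquad \mathbb E\|F(G)-\mathbb EF(G)\|^2\le\mathbb E\|F'(G)\|_{\rm Frob}^2 .$$
If $F$ is real valued and $b$-Lipschitz, then $\log\mathbb Ee^{F(G)}\le\mathbb EF(G)+b^2/2$.

**(F2)** (Sudakov; see [22, §7.4].) A compact set $K$ is covered by at most $\exp(Cw(K)^2/r^2)$ balls of radius $r$ centered in $K$.

**(F3)** (Dvoretzky–Milman.) There is an absolute $c_1>0$ with the following property. Let $K\subset\mathbb R^j$ be compact and convex, with $0\in K\subset B(0,r)$ and $w(K)\ge\theta r\sqrt j$. For each integer $1\le i\le c_1\theta^2j$ there is a linear $\Gamma:\mathbb R^j\to\mathbb R^i$, $\|\Gamma\|\le1$, such that $\Gamma K$ contains a ball of radius $c_1\theta r$. This is [22, Theorem 11.3.3], with the Gaussian matrix divided by its norm.

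**(F4)** (Grünbaum; see [12].) Under a log-concave density, a closed half-space containing the mean has probability at least $1/e$.

LEMMA 1.1. *For all $r>0$,*
$$\nu(r)\log2\le H(r/2),\qquad H(r)\le C\sum_{i\ge1,\ 2^ir<2D}d(2^ir).$$

*Proof.* By volume, covering a ball of radius $r$ in $\mathbb R^k$ takes at least $2^k$ balls of radius $r/2$. This gives the first inequality. By (F2), $H(r)\le H(2r)+Cd(2r)$. Since $H(r)=0$ for $r\ge D$, the second follows by recursion. □

## 2. The algorithm.

The algorithm keeps a feasible point $x$ and a log-concave density that describes where $x^*$ may be. For a scale $\sigma>0$, the initial density is

$$\rho_0(y)\propto\exp\Big(-\frac{\|y-P_\Omega(y)\|^2}{2\sigma^2}-\frac{\|y-x_0\|^2}{2R^2}\Big),\qquad R^2=D^2+n\sigma^2. \tag{2.1}$$

A *cut* is a pair $(a,c)$ with $\|a\|=1$. It records the claim that $a^T(x^*-c)\ge4\sigma$. Given cuts $(a_i,c_i)$, $i=1,\dots,t$, let $h(s)=\frac12\max\{3-s,0\}^2$ and define

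$$\rho_t(y)\propto\rho_0(y)\exp\Big(-\sum_{i=1}^th\big(a_i^T(y-c_i)/\sigma\big)\Big),\qquad \mathcal M(u)=\min_{i\le t}a_i^T(u-c_i).$$

A *center* is an estimate of the mean of $\rho_t$. It is *accurate* if its error is at most $\sigma$.

**Algorithm 1.** *Main algorithm*

```
Data: x0 ∈ Ω, L, D, ε ∈ (0, LD²]
x = P_Ω(x0 − ∇f(x0)/L),  Δ = LD²/2
WHILE Δ > ε
    x = output of Routine 1 for (x, Δ)
    Δ = Δ/2
RETURN x
```

**Routine 1.** *One phase: halving the error*

```
T = 1, with an empty list of cuts
REPEAT
    α = 1/T,  σ = sqrt(ΔT/(100L))
    Compute a center c for the current cuts, and v = P_Ω(c)
    IF ‖v − c‖ ≥ 4σ, set z = v and go to Cut
    y = x + α(v − x),  g = ∇f(y)
        Define u ↦ ℓ(u) = f(y) + gᵀ(u − y)
    Projected line search:
        λ = λmax = 20σD/Δ,  z = P_Ω(c − λg)
        IF ‖z − c‖ > 5σ, find by bisection λ ∈ (0, λmax) such that
            z = P_Ω(c − λg) satisfies 4σ ≤ ‖z − c‖ ≤ 5σ
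    Descent:
        IF ℓ(z) ≤ f(x) − Δ/4, set x = x + α(z − x) and start a new iteration
    IF λ = λmax, RETURN x
    Cut:
        Add the cut ((z − c)/‖z − c‖, c)
        Compute u ∈ Ω with M(u) ≥ max over Ω of M, minus σ
        IF M(u) < 3σ, RETURN x
        IF there are T cuts, delete them and set T = 2T
```

The descent step is the construction by similar triangles in [8]. The cuts are a softened form of the center of gravity method, whose implementation by sampling goes back to [1]. All oracle calls are made at feasible points, and there are at most two per iteration.

### 2.1. Analysis of the algorithm.

The first lemma holds for arbitrary centers.

LEMMA 2.1. *Assume that a phase starts with $f(x)-f^*\le\Delta$. Then $f(x)$ never increases, there are at most $8T$ descent steps for each value of $T$, and the point returned satisfies $f(x)-f^*\le\Delta/2$.*

*Proof.* In a descent step, $x_+=x+\alpha(z-x)$ satisfies $x_+-y=\alpha(z-v)$. Since $P_\Omega$ is nonexpansive, $\|z-v\|\le\|z-c\|\le5\sigma$. Using $\ell(x)\le f(x)$,
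$$f(x_+)\le(1-\alpha)\ell(x)+\alpha\ell(z)+\frac{25L\alpha^2\sigma^2}2\le f(x)-\frac{\Delta}{4T}+\frac{\Delta}{8T}.$$
This proves the first two statements.

Consider now an iteration without descent in which $f(x)-f^*>\Delta/2$. If $\|v-c\|\ge4\sigma$, then $z=P_\Omega(c)$, and so $(z-c)^T(x^*-z)\ge0$. Otherwise $g^T(z-x^*)\ge\ell(z)-f^*>\Delta/4$, and the optimality condition for the projection gives
$$(z-c)^T(x^*-z)\ge\lambda g^T(z-x^*)>\lambda\Delta/4 .$$
Here the left side is at most $5\sigma D=\lambda_{\max}\Delta/4$, and hence $\lambda<\lambda_{\max}$.

In both cases a cut is added, and it satisfies $a^T(x^*-c)\ge\|z-c\|\ge4\sigma$. Since $f(x)$ never increases, all earlier cuts in the list have the same property. Thus $\mathcal M(x^*)\ge4\sigma$ and $\mathcal M(u)\ge3\sigma$. The routine therefore cannot return while $f(x)-f^*>\Delta/2$. □

The initial projected gradient step gives $f(x)-f^*\le LD^2/2$. It follows that any output of Algorithm 1 has error at most $\varepsilon$.

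We now count the cuts. Let $\gamma_u$ be the density of $Y=u+\sigma G$, and define the relative entropy
$$I(u)=\mathbb E\log\big(\gamma_u(Y)/\rho_0(Y)\big).$$

LEMMA 2.2. *Let $\rho_0$ be any positive log-concave probability density. If $t$ cuts were made at accurate centers and $\mathcal M(u)\ge3\sigma$, then $t\le8I(u)$.*

*Proof.* Let $Z_j=\int\rho_0(y)\exp\big(-\sum_{i\le j}h(a_i^T(y-c_i)/\sigma)\big)dy$, so that $Z_0=1$. The half-space $a_j^T(y-c_j)\le\sigma$ contains the mean of $\rho_{j-1}$, and on it the new term is at least $h(1)=2$. By (F4),
$$Z_j/Z_{j-1}\le1-(1-e^{-2})/e\le e^{-3/8}.$$
On the other hand, Jensen's inequality under $\gamma_u$ and the monotonicity of $h$ give
$$\log Z_t\ge-I(u)-\sum_{i\le t}\mathbb Eh(3+a_i^TG)=-I(u)-t/4 .$$
Hence $3t/8\le I(u)+t/4$. □

The integral $W$ in the next proof is the Wills functional of a dilate of $\Omega$ [23]. Its estimate by covering numbers and local widths follows Mourtada [16].

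LEMMA 2.3. *For the density (2.1), all $u\in\Omega$ and all $r>0$,*
$$I(u)\le H(r)+\frac{d(r)}2+\frac{r^2}{\sigma^2}+\frac12 .$$

*Proof.* Let $W=\int\max_{u'\in\Omega}\gamma_{u'}(y)\,dy$. By (2.1),
$$\rho_0(y)\ge W^{-1}\gamma_u(y)\exp\big(-\|y-x_0\|^2/(2R^2)\big).$$
As $\mathbb E\|Y-x_0\|^2\le R^2$, we get $I(u)\le\log W+1/2$.

Cover $\Omega$ by $e^{H(r)}$ sets $K=\Omega\cap B(x,r)$ with $x\in\Omega$. For each of them, (F1) gives
$$\int\max_{u'\in K}\gamma_{u'}(y)\,dy=\mathbb E\exp\max_{u'\in K}\Big(\frac{G^T(u'-x)}\sigma-\frac{\|u'-x\|^2}{2\sigma^2}\Big)\le\exp\Big(\frac{\omega(r)}\sigma+\frac{r^2}{2\sigma^2}\Big).$$
Add these bounds and use $\omega(r)/\sigma\le d(r)/2+r^2/(2\sigma^2)$. □

### 2.2. Complexity.

THEOREM 2.4. *With accurate centers, the numbers of iterations and of oracle calls in a phase are at most*
$$C\inf_{r>0}\Big(1+H(r)+d(r)+r\sqrt{L/\Delta}\Big).$$

*Proof.* Fix $r$. By Lemmas 2.2 and 2.3, a value $T$ is doubled only if
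$$T\le8H(r)+4d(r)+4+\frac{800Lr^2}{\Delta T}.$$
This implies $T\le8H(r)+4d(r)+4+29r\sqrt{L/\Delta}$. By Lemma 2.1, each value of $T$ is used in at most $9T+1$ iterations. Summing over the powers of two completes the proof. □

The last term in this bound is Nesterov's complexity for a ball of radius $r$. The other terms are the price of locating that ball. The algorithm does not need to know the best $r$.

PROPOSITION 2.5. *Let $\zeta\in(0,1)$. Algorithm 1 can be implemented so that, with probability at least $1-\zeta$, all centers are accurate and the number of projections is polynomial in $n$, $LD^2/\varepsilon$, $1/\zeta$ and $\log(2+\|\nabla f(x_0)\|/(LD))$. The same holds for the numbers of arithmetic operations and Gaussian samples.*

*Proof.* We always have $D^2/\sigma^2\le100LD^2/\varepsilon$. While the centers are accurate, the proof of Theorem 2.4 with $r=D$ bounds $T$ and the length of each phase by $C(n+\sqrt{LD^2/\varepsilon})$.

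The function $\lambda\mapsto\|P_\Omega(c-\lambda g)-c\|$ is $\|g\|$-Lipschitz, and $\|g\|\le\|\nabla f(x_0)\|+LD$. So the bisection takes $O(\log(2+D\|g\|/\Delta))$ steps. The function $\mathcal M$ is concave and 1-Lipschitz, so $O(1+D^2/\sigma^2)$ projected subgradient steps find $u$.

For the centers, write $\rho_t\propto e^{-U}$. The function $U$ is strongly convex with constant $m_1=R^{-2}$, and $\nabla U$ is Lipschitz with constant $m_2=(T+2)/\sigma^2$. One evaluation of $\nabla U$ costs one projection. Consider the Langevin iteration
$$y_{j+1}=y_j-\eta\nabla U(y_j)+\sqrt{2\eta}\,G_j,\qquad \eta\le2/(m_1+m_2),$$
with independent standard Gaussian vectors $G_j$. By [5, Theorem 1], the quadratic Wasserstein distance $\mathcal W_j$ from the law of $y_j$ to $\rho_t$ satisfies
$$\mathcal W_j\le(1-m_1\eta)^j\mathcal W_0+2(m_2/m_1)\sqrt{\eta n}.$$

Start at the last point $u$, or at $x_0$ if there are no cuts. There $\|\nabla U\|\le D/R^2$, so the minimizer of $U$ is within distance $D$. The mean square distance to this minimizer under $\rho_t$ is at most $nR^2$. Thus $\mathcal W_0\le D+R\sqrt n$, and polynomially many steps give $\mathcal W_j\le\sigma/2$.

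The resulting sample has bias at most $\sigma/2$ and root mean square deviation at most $R\sqrt n+\sigma/2$. By Chebyshev's inequality, an average of polynomially many independent samples makes the $i$th center accurate with probability at least $1-\zeta/(2i^2)$. A union bound completes the proof. □

If exact means are used as centers, Algorithm 1 is deterministic.

## 3. Local widths and round shadows.

We now bound $d(\cdot)$ in terms of $\nu(\cdot)$. The tool is the projection of a Gaussian vector, averaged over a small part of the noise.

If all smaller pieces of the set have smaller width, this averaged projection must fluctuate. Its Jacobian then has many large eigenvalues, and the corresponding eigenspace carries a round shadow. The first implication is in the spirit of Chatterjee's work on multiple valleys [4].

LEMMA 3.1. *There is an absolute $c_0\in(0,1/4]$ with the following property. Let $\gamma\in(0,1)$, $x\in\Omega$, $K=\Omega\cap B(x,r)$ and $w=w(K)>0$. If $\omega(r/2)\le(1-\gamma)w$, then*
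$$\nu(c_0\gamma^{3/2}r)\ge c_0\gamma^5w^2/r^2 .$$

*Proof.* Translate so that $x=0$, and set $k=w^2/r^2$. Since $w>\omega(r/2)$, the set $K$ is not contained in $B(0,r/2)$. Therefore
$$\nu(r/4)\ge1. \tag{3.1}$$
This settles the case $k\le100/\gamma^2$. Assume from now on that $k>100/\gamma^2$, that is, $5r/2<\gamma w/4$.

*The averaged projection.* Let $\tau=4r^2/(\gamma w)$. The point $P_K(\tau G)$ maximizes $G^Tu-\|u\|^2/(2\tau)$ over $u\in K$, and $r^2/(2\tau)=\gamma w/8$. Hence
$$(1-\gamma/8)w\le\mathbb E\,G^TP_K(\tau G)\le w .$$
Split $\tau^2=\tau_1^2+\tau_2^2$ with $\tau_1=(1-\gamma/8)\tau$. Then $\tau_2\ge\tau\sqrt{\gamma/8}$. Define
$$m(y)=\mathbb EP_K(y+\tau_2G)\in K,\qquad J(y)=m'(y).$$
The map $P_K$ is nonexpansive and is the gradient of a convex function. So $J(y)$ is symmetric, with eigenvalues in $[0,1]$. Also $\mathbb EJ(\tau_1G)=\mathbb EP_K'(\tau G)$, and (F1) gives
$$(1-\gamma/8)\frac w\tau\le\mathbb E\operatorname{tr}J(\tau_1G)\le\frac w\tau=\frac{\gamma k}4. \tag{3.2}$$

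*Its fluctuation.* Let $\bar m=\mathbb Em(\tau_1G)\in K$ and $\xi=m(\tau_1G)-\bar m$. By (F1) and (3.2),
$$\mathbb E\,G^T\xi=\tau_1\mathbb E\operatorname{tr}J(\tau_1G)\ge(1-\gamma/4)w .$$

Let $S_1$ and $S_2$ be the maxima of $G^T(u-\bar m)$ over $u\in\Omega\cap B(\bar m,r/2)$ and over $u\in K$, respectively. Then $\mathbb ES_1\le(1-\gamma)w$ and $\mathbb ES_2=w$. By (F1), their standard deviations are at most $r/2$ and $2r$.

We always have $G^T\xi\le S_2$, and $G^T\xi\le S_1$ when $\|\xi\|\le r/2$. If $\pi$ is the probability that $\|\xi\|\le r/2$, then
$$(1-\gamma/4)w\le\pi(1-\gamma)w+(1-\pi)w+5r/2\le(1-\pi\gamma+\gamma/4)w .$$
Thus $\pi\le1/2$ and $\mathbb E\|\xi\|^2\ge r^2/8$. The variance inequality in (F1) now gives
$$\mathbb E\operatorname{tr}\big(J(\tau_1G)^2\big)\ge\frac{r^2}{8\tau^2}=\frac{\gamma^2k}{128}. \tag{3.3}$$

*The shadow.* Let $j(y)$ be the number of eigenvalues of $J(y)$ that are at least $\gamma/64$. Then
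$$\operatorname{tr}\big(J(y)^2\big)\le j(y)+\frac\gamma{64}\operatorname{tr}J(y).$$
By (3.2) and (3.3), there is $y$ with $j=j(y)\ge\gamma^2k/256$. Equivalently, $\tau\sqrt j\ge r/4$.

Let $\Pi$ be the orthogonal projector onto the span of these $j$ eigenvectors. By (F1),
$$w(\Pi K)\ge\mathbb E\,G^T\Pi P_K(y+\tau_2G)=\tau_2\operatorname{tr}(\Pi J(y))\ge\frac{\tau_2\gamma j}{64}\ge\theta r\sqrt j,\qquad\theta=\frac{\gamma^{3/2}}{800}.$$
Apply (F3) to $\Pi K$, and recall (3.1). At the radius $\min\{c_1\theta,1/4\}\,r$, the shadow dimension is at least
$$\max\{1,\lfloor c_1\theta^2j\rfloor\}\ge c_1\theta^2j/2 .$$
This is at least an absolute multiple of $\gamma^5k$, completing the proof. □

For the rest of the paper, given $p>2$, we set
$$q=\frac2{p-2}.$$
Note that $p>3$ if and only if $q<2$. We also define
$$K_p=\Big(\frac{p-2}{p-3}\Big)^8\ \text{ for }p>3,\qquad K_3=(2+\log n)^8 .$$

THEOREM 3.2. *Let $p\ge3$, $r>0$ and $\Phi>0$, with $\Phi\ge1$ if $p=3$. If $\nu(s)\le\Phi\,(r/s)^q$ for all $s\in(0,r]$, then $d(r)\le CK_p\Phi$.*

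*Proof.* Assume first that $p>3$. Let $\beta=1-q/2=(p-3)/(p-2)$ and
$$b=\sup_{0<s\le r}\omega(s)/s^\beta.$$
This is finite because $\omega(s)\le s\sqrt n$, and we may assume that $b>0$. Choose $s\le r$ and $x\in\Omega$ such that $w=w(\Omega\cap B(x,s))\ge2^{-\beta/2}bs^\beta$. Then
$$\omega(s/2)\le2^{-\beta}bs^\beta\le2^{-\beta/2}w\le(1-\beta/4)w .$$
Lemma 3.1 applies at radius $s$ with $\gamma=\beta/4$. Since $q\le2$, it gives
$$w^2/s^2\le C\beta^{-5}\nu(c_0\gamma^{3/2}s)\le C\beta^{-8}\Phi\,(r/s)^q .$$
Consequently
$$d(r)\le b^2r^{-q}\le2(s/r)^qw^2/s^2\le C\beta^{-8}\Phi.$$

If $p=3$, let $\beta=1/(2+\log n)$. Since $\nu(s)\le n$,
$$\nu(s)\le n^\beta\big(\Phi\,(r/s)^2\big)^{1-\beta}\le e\,\Phi\,(r/s)^{2-2\beta}.$$
Apply the first case with the exponent $2-2\beta$ in place of $q$. □

## 4. Optimality on each set.

We first show that a round shadow forces many oracle calls. Transferring a hard problem through a linear image is a known device; see for instance [6]. The use of Wishart matrices and their Schur complements is due to Braverman, Hazan, Simchowitz and Woodworth [2], and a randomized bound for the $\ell_1$ ball is in [11]. We include a proof because we need a dimension proportional to the number of calls, with no logarithmic loss.

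LEMMA 4.1. *There is an absolute $C_0\ge2$ such that, for all $\varepsilon>0$,*
$$r\ge C_0N^*(\varepsilon)\sqrt{\varepsilon/L}\quad\Longrightarrow\quad\nu(r)\le164N^*(\varepsilon).$$

*Proof.* Let $N=N^*(\varepsilon)$, $k=N+1$ and $m=82k\le164N$. Let $Q=XX^T$, where $X$ is an $m\times m$ standard Gaussian matrix, and define
$$\psi(x)=\tfrac12x^TQx-e_1^Tx.$$

Consider a method that makes $N$ calls to $\psi$. Fix its random seed and treat its output as one more query. Each answer is determined by a product with $Q$. We may therefore assume that the method chooses orthonormal vectors $v_1,\dots,v_k$ adaptively, sees each $Qv_i$, and outputs a point in their span.

In an orthonormal basis starting with $v_1,\dots,v_i$, write $Q$ in blocks $Q_{11},Q_{12},Q_{21},Q_{22}$, and write $e_1=(b_1,b_2)$. Define
$$Z_i=b_1^TQ_{11}^{-1}b_1,\qquad u_i=b_2-Q_{21}Q_{11}^{-1}b_1,\qquad S_i=Q_{22}-Q_{21}Q_{11}^{-1}Q_{12}.$$
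The minimum of $\psi$ on the span of $v_1,\dots,v_i$ is $-Z_i/2$.

Given the first $i$ answers, $S_i$ is a Wishart matrix of order $m-i$ with $m-i$ degrees of freedom. This follows by induction from rotation invariance and the Bartlett decomposition. Indeed, in a basis starting with $v_{i+1}$, the next answer reveals the first column $(a,\sqrt a\,g)$ of $S_i$. Here $a\sim\chi^2_{m-i}$, $g$ is standard Gaussian in $\mathbb R^{m-i-1}$, and $a$, $g$ and $S_{i+1}$ are independent.

Writing $u_i=(t,u')$, one step of Gaussian elimination gives
$$Z_{i+1}=Z_i+t^2/a,\qquad u_{i+1}=u'-tg/\sqrt a .$$
Since $\mathbb E(1/a)=1/(m-i-2)$ and $\|u_0\|=1$, induction gives $\mathbb E\|u_i\|^2\le(m-1)/(m-1-i)$. Hence
$$\mathbb EZ_k\le\sum_{i=0}^{k-1}\frac{m-1}{(m-1-i)(m-2-i)}=\frac k{m-1-k}\le\frac1{80}.$$
So $Z_k\le1/8$ with probability at least $0.9$.

On the other hand, $-2\min\psi=e_1^TQ^{-1}e_1$ has the law of $1/\chi_1^2$. It is at least $1/4$ with probability above $0.95$. The error of the method is therefore at least $1/16$ with probability at least $0.85$.

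We have $\|Q^{-1}e_1\|^2\le\|Q^{-1}\|\,e_1^TQ^{-1}e_1$. Also $\mathbb E\|X\|\le2\sqrt m$, and $\Pr(\|X^{-1}\|\ge s\sqrt m)\le2.35/s$ by [20]. So there is an absolute $C_1\ge1$ such that, with probability at least $0.9$,
$$\|Q\|\le C_1m,\qquad\|Q^{-1}e_1\|^2\le C_1m. \tag{4.1}$$

Suppose now that $\nu(r)\ge m$. Then $\Gamma\Omega\supset B(c,r)$ for some $\Gamma:\mathbb R^n\to\mathbb R^m$ with $\|\Gamma\|\le1$. Set
$$f(x)=\frac{Ls^2}{C_1m}\,\psi\Big(\frac{\Gamma x-c}s\Big),\qquad s=\frac r{\sqrt{C_1m}}.$$
Under (4.1), $\|\nabla^2f\|\le L$ and $f$ attains its unconstrained minimum in $\Omega$. A call to $f$ is simulated by one call to $\psi$.

Thus, for any method with $N$ calls, with probability at least $3/4$ the function $f$ is admissible and the error is at least $Lr^2/(16C_1^2m^2)$. For $C_0=700C_1$ this error exceeds $\varepsilon$, contradicting the definition of $N^*(\varepsilon)$. □

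We can now compare Algorithm 1 with the best method for $\Omega$.

THEOREM 4.2. *Let $p\ge3$. Let $\varphi:(0,\infty)\to[1,\infty)$ be nonincreasing, with $\varepsilon^{1/p}\varphi(\varepsilon)$ nondecreasing, and assume that $N^*\le\varphi$. Then, for every $f$ in (P) and every $\varepsilon\le LD^2$, Algorithm 1 with accurate centers makes at most*
$$CK_p\sum_{j\ge0,\ 2^j\varepsilon\le LD^2}(j+1)\,\varphi(2^j\varepsilon) \tag{4.2}$$
*oracle calls. In particular, if $N^*(\varepsilon)\le(LA^2/\varepsilon)^{1/p}$ for all $\varepsilon\le LD^2$, it makes at most $Cp^2K_p(LA^2/\varepsilon)^{1/p}$ calls.*

*Proof.* Define $r(\varepsilon)=C_0\varphi(\varepsilon)\sqrt{\varepsilon/L}$. The two monotonicity assumptions make $\varphi$ continuous and $r(\cdot)$ an increasing bijection of $(0,\infty)$. By Lemma 4.1, $\nu(r(\varepsilon))\le164\varphi(\varepsilon)$.

Let $\delta\le\varepsilon$ and $t=\varphi(\delta)/\varphi(\varepsilon)$. Then $\delta/\varepsilon\le t^{-p}$, so that $r(\delta)/r(\varepsilon)\le t^{1-p/2}=t^{-1/q}$. Hence
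$$\nu(r(\delta))\le164\,t\,\varphi(\varepsilon)\le164\,\varphi(\varepsilon)\big(r(\varepsilon)/r(\delta)\big)^q .$$
Theorem 3.2 gives $d(r(\varepsilon))\le CK_p\varphi(\varepsilon)$ for all $\varepsilon$. Since $\varphi$ is nonincreasing, the same bound holds for $d(s)$ whenever $s\ge r(\varepsilon)$.

Consider a phase with parameter $\Delta$, and take $r=r(\Delta)$. We have $2^ir\ge r(2^i\Delta)$. Also $2^ir<2D$ implies $2^i\Delta\le LD^2$, because $r\ge2\sqrt{\Delta/L}$. By Lemma 1.1 and Theorem 2.4, the phase makes at most
$$CK_p\sum_{i\ge0,\ 2^i\Delta\le LD^2}\varphi(2^i\Delta)$$
calls. Number the phases backwards by $l=0,1,\dots$. Phase $l$ has $\Delta\ge2^l\varepsilon$, and summing over $l$ gives (4.2).

For the last statement, $N^*(LD^2)\ge1$ forces $A\ge D$. One projected gradient step shows that $N^*(\varepsilon)=1$ for $\varepsilon\ge LD^2$. So we may take $\varphi(\varepsilon)=\max\{1,(LA^2/\varepsilon)^{1/p}\}$, and $\sum_j(j+1)2^{-j/p}\le Cp^2$. □

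**Remark:** for any $\varphi$ as in the theorem, (4.2) is at most $CK_p\,\varphi(\varepsilon)\log^2(2LD^2/\varepsilon)$. So rates that are not powers, including linear rates, are matched up to this logarithmic factor.

The next theorem identifies the sets that admit a given rate.

THEOREM 4.3. *Let $p>3$, $q=2/(p-2)$ and $A\ge D$. Each of the following statements implies the others, with $A$ replaced by $C_pA$.*

*(i) $H(r)\le(A/r)^q$ for all $r>0$.*

*(ii) $\nu(r)\le(A/r)^q$ for all $r>0$.*

*(iii) For all $f$ in (P) and all $\varepsilon\le LD^2$, Algorithm 1 with accurate centers makes at most $(LA^2/\varepsilon)^{1/p}$ oracle calls.*

*(iv) $N^*(\varepsilon)\le(LA^2/\varepsilon)^{1/p}$ for all $\varepsilon\le LD^2$.*

*Proof.* By Lemma 1.1, (i) implies (ii).

Assume (ii). Theorem 3.2 gives $d(r)\le C_p(A/r)^q$, and Lemma 1.1 then gives (i). In Theorem 2.4, choose $r$ so that $(A/r)^q=r\sqrt{L/\Delta}$. A phase then costs at most $C_p(LA^2/\Delta)^{1/p}$ calls, and summing over the phases gives (iii).

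Using exact means as centers shows that (iii) implies (iv).

Finally, assume (iv). The inequality extends to $\varepsilon\le LA^2$, since $N^*(\varepsilon)=1$ for $\varepsilon\ge LD^2$. For such $\varepsilon$, let $t=(LA^2/\varepsilon)^{1/p}$ and
$$r=C_0t\sqrt{\varepsilon/L}=C_0At^{-1/q}.$$
Lemma 4.1 gives $\nu(r)\le164t=164(C_0A/r)^q$. These radii cover $(0,C_0A]$, and $\nu$ vanishes for larger ones. This proves (ii). □

Thus, for power rates faster than cubic, neither randomization, nor the restriction to quadratics, nor advance knowledge of the set reduces the number of oracle calls by more than a constant factor.

**Examples.** The same algorithm gives all the following bounds.

*Ordered variables.* Let $\Omega=\{0\le x_1\le\dots\le x_n\le1\}$ and $D=\sqrt n$. The entropy bound for monotone functions [21, Theorem 2.7.5] gives $H(r)\le CD/r$. So $p=4$, and $C(LD^2/\varepsilon)^{1/4}$ calls suffice.

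*Boxes with decreasing sides.* Let $\Omega=\{0\le x_i\le i^{-b},\ i=1,\dots,n\}$ with $b>1$, and let $D$ be its diameter. Suppose that $\Gamma\Omega\subset\mathbb R^k$ contains a ball of radius $r$. Average the width of $\Gamma\Omega$ over the unit directions orthogonal to $\Gamma e_i$ for all $i\le k/2$. This gives
$$2r\le\sqrt{2/k}\sum_{i>k/2}i^{-b}=O(k^{1/2-b}).$$
So (ii) holds with $p=2b+1$, uniformly in $n$.

*Sets of small width.* By (F2), $H(r)+d(r)\le Cw(\Omega)^2/r^2$. Theorem 2.4 then gives $C\big(L(w(\Omega)+D)^2/\varepsilon\big)^{1/3}$ calls. On the unit $\ell_1$ ball, $w(\Omega)^2\le2\log(2n)$, and we recover the cubic rate of [11, 13].

## 5. Rates slower than cubic.

For $p<3$, a set that admits the rate $1/k^p$ may contain a small ball of full dimension which hides the rest of the set from the projection oracle. The objective below is the smoothed maximum of [10, 17], with a random rotation as in [24]. The new part is the feasible set.

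THEOREM 5.1. *Let $2<p<3$. There is $A$, depending only on $p$, with the following property. Let $N\ge1$, $M\ge0$ and $n\ge4N$. Consider any randomized method that is given $x_0=0$, $L$ and $D=3$, and that learns about the problem only through at most $N$ oracle calls and $M$ projections. Then there is an instance $(f,\Omega)$ of (P) such that:*

*(i) A deterministic method that knows $\Omega$ solves (P), for every objective and every $\varepsilon\le LD^2$, with at most $(LA^2/\varepsilon)^{1/p}$ oracle calls.*

*(ii) The output $\hat x$ of the given method satisfies $f(\hat x)-f^*\ge L/(256N^2)$ with probability at least*
$$1-8N^2(M+1)\exp\Big(-\frac{n^{3-p}}{2^{19}N^3}\Big).$$

*Proof.* Let $m$ be the power of two with $N<m\le2N$. Let $u_1,\dots,u_m$ be a uniformly random orthonormal family in $\mathbb R^n$. Set $\eta=n^{-1/q}$, and for $t=0,\dots,m$ define
$$s_t=\frac1{\sqrt m}\sum_{i=1}^tu_i,\qquad\eta_t=\eta\Big(1-\frac tm\Big),\qquad\Omega_t=\operatorname{conv}\bigcup_{i=0}^tB(s_i,\eta_i).$$
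The set $\Omega=\Omega_m$ contains $0$ and has diameter at most 3.

(i) We first place $\Omega$ in an ellipsoid. Identify $u_i$ with the function $\sqrt m\,\mathbf 1_{[(i-1)/m,\,i/m)}$ in $L^2[0,1]$, so that $s_t=\mathbf 1_{[0,t/m)}$. Let $b_1,\dots,b_m$ be the Haar basis in its usual order, and complete it to an orthonormal basis of $\mathbb R^n$. Define the norm
$$|x|_*^2=\sum_jj^{2/q}(b_j^Tx)^2.$$

Among the indices $2^i<j\le2^{i+1}$, at most one coefficient of $s_t$ is nonzero, and its size is at most $2^{-i/2}$. Since $2/q<1$, we get $|s_t|_*\le C_p$. Also $|x|_*\le1$ when $\|x\|\le\eta$. Hence $|u|_*\le C_p$ for all $u\in\Omega$.

Run Algorithm 1 with exact means, but replace (2.1) by the centered Gaussian density with principal directions $b_j$ and variances
$$\sigma_j^2=\sigma^2\max\{1,(T/(32j))^{2/q}\}.$$
For $u\in\Omega$,
$$I(u)\le\sum_j\frac{(b_j^Tu)^2}{2\sigma_j^2}+\sum_j\log\frac{\sigma_j}\sigma\le\frac{C_pT^{-2/q}}{\sigma^2}+\frac T{64}.$$
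By Lemma 2.2, $T$ is doubled only if $T^p=T^{2+2/q}\le C_pL/\Delta$. Lemma 2.1 and summation over the phases give (i), for every choice of the $u_i$.

(ii) Let $\delta=1/(4m^{3/2})$, $\mu=\delta/8$ and $\gamma=\eta\delta/32$. Define
$$F_t(x)=\max\Big\{\|x\|-3,\ \max_{1\le i\le t}(-u_i^Tx-i\delta)\Big\},$$
$$f_t(x)=L\mu\min_z\Big(F_t(z)+\frac{\|z-x\|^2}{2\mu}\Big),$$
and $f=f_m$. Each $f_t$ is convex with an $L$-Lipschitz gradient. Since $F_t$ is 1-Lipschitz, the minimizing $z$ is within $\mu$ of $x$, and
$$F_t-\mu/2\le f_t/(L\mu)\le F_t.$$
In particular, $f^*\le f(s_m)\le-L\mu/\sqrt m$.

*A simulated run.* Say that the method is in stage $t$ after $t$ oracle calls. In this stage, answer projections with $P_{\Omega_t}$, and answer the next oracle call with $f_{t+1}$. The *test vectors* of the stage are the residuals $y-P_{\Omega_t}(y)$ of its projection queries, together with the oracle query or output that ends it.

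These vectors depend only on the seed and on $u_1,\dots,u_t$. Given this information, each $u_j$ with $j>t$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. Consider the event
$$|u_j^T\theta|\le\gamma\|\theta\|\quad\text{for every stage $t$, each of its test vectors $\theta$, and all } j>t. \tag{5.1}$$
By the standard bound for spherical caps, it fails with probability at most $2m^2(M+1)e^{-\gamma^2n/4}$. Since $\gamma^2n/4=n^{3-p}/(2^{16}m^3)$ and $m\le2N$, the event has at least the probability stated in (ii). We show that under (5.1) all simulated answers are correct.

*Projections.* Let $x=P_{\Omega_t}(y)$ and $\theta=y-x$. Note that $\gamma/\sqrt m\le\eta/m$. For $j>t$,
$$\max_{u\in B(s_j,\eta_j)}\theta^Tu=\theta^Ts_j+\eta_j\|\theta\|\le\theta^Ts_t+\eta_t\|\theta\|\le\theta^Tx .$$
So $\theta$ is normal to $\Omega$ at $x$, and $x=P_\Omega(y)$.

*Oracle calls.* Let $x$ be the query that ends stage $t$, let $\|z-x\|\le2\mu$, and let $j>t+1$. If $\|x\|\le8$, the $j$th linear piece at $z$ exceeds the $(t+1)$th by at most $16\gamma+4\mu-\delta\le0$. If $\|x\|>8$, the $j$th piece is at most $\gamma\|x\|+2\mu\le\|z\|-3$. Thus $F_m=F_{t+1}$ on $B(x,2\mu)$, and $f=f_{t+1}$ on $B(x,\mu)$.

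Under (5.1), the true and simulated runs therefore coincide. Since $N<m$, the output satisfies $|u_m^T\hat x|\le\gamma\|\hat x\|$. Treating $\|\hat x\|\le8$ and $\|\hat x\|>8$ separately, we get $F_m(\hat x)\ge-8\gamma-m\delta$. Hence
$$f(\hat x)\ge-2L\mu m\delta=-\frac{L\mu}{2\sqrt m},\qquad f(\hat x)-f^*\ge\frac{L\mu}{2\sqrt m}=\frac L{64m^2}\ge\frac L{256N^2}.$$
By averaging, some fixed family $u_1,\dots,u_m$ gives the stated probability. □

**Comments:** take $N=\lfloor n^{(3-p)/4}\rfloor$ with $n$ large, and $\varepsilon=L/(300N^2)$. On the sets above, $N^*(\varepsilon)=O(N^{2/p})$. Yet $N$ calls do not suffice when the number of projections is polynomial in $n$. The loss with respect to the best power rate is therefore constant for $p>3$, at most polylogarithmic in $n$ for $p=3$, and, in the worst case, at least a power of $n$ for $2<p<3$.

In the last range, the method of [8] keeps the optimal order $1/k^2$ in high dimension among methods with polynomially many projections, even if the set is promised to admit the rate $1/k^p$. We do not know whether any dependence on $n$ is necessary at $p=3$.

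## REFERENCES

[1] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51:540–556, 2004.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Conference on Learning Theory*, 2020.

[3] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[4] S. Chatterjee. *Superconcentration and Related Topics.* Springer, 2014.

[5] A. S. Dalalyan. Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent. In *Conference on Learning Theory*, 2017.

[6] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

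[7] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1:290–330, 1967.

[8] C. C. Gonzaga, E. W. Karas, and D. R. Rossetto. An optimal algorithm for constrained differentiable convex optimization. Manuscript, June 2011.

[9] C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. In *Conference on Learning Theory*, 2015.

[10] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31:1–14, 2015.

[11] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[12] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30:307–358, 2007.

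[13] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

[14] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

[15] V. D. Milman and G. Pisier. Gaussian processes and mixed volumes. *Annals of Probability*, 15:292–304, 1987.

[16] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[17] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[19] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

[20] A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28:446–476, 2006.

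[21] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[22] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[23] R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24:2172–2178, 1996.

[24] B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
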